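\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Lnu}{L^2(\nu)}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\sP}{\mathsf P}
\newcommand{\dd}{\mathbf d}
\newcommand{\err}{\mathrm{err}}
\newcommand{\lo}{\underline\lambda}
\newcommand{\hi}{\overline\lambda}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
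\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A $(\log N)^2$ threshold for the mean-field limit of\\
approximate equilibria in anonymous dealer markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ dealers who control the rates at which they fill tickets of size of order
$1/\Lambda$, arriving at rate of order $\Lambda$. The mark measure may have infinite mass,
and relative fill rates are bounded above and away from zero. Each dealer sees her own data
and an anonymous tape of all trades. A signal-to-noise computation suggests that a dealer is
negligible as long as $\Lambda\ll N$. We prove that the true scale is $(\log N)^2$.

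Whatever the strategies, one dealer changes the law of the tape by at most
$e^{C\sqrt\Lambda}/\sqrt N$ in total variation. For concave, locally Lipschitz,
Lasry--Lions monotone payoffs that are strongly concave in the control, all
$\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$ therefore converge to the mean-field
equilibrium when $\Lambda\to\infty$ and $\Lambda\le c(\log N)^2$. When
$\Lambda/(\log N)^2\to\infty$, the dealers can cancel their own noise at vanishing cost, and
every quota agreement backed by a sufficient collective threat is a limit of such
equilibria. In an example whose limiting McKean--Vlasov FBSDE with jumps is well posed at
every interaction strength, convergence already fails for $\Lambda\ge C(\log N)^2$. The
non-convergence results concern approximate equilibria only.
\end{abstract}

\section{Introduction}

We determine the order of the trading activity at which the mean-field limit stops describing
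the approximate Nash equilibria of the $N$-dealer market
\begin{equation}\label{eq:market}
\left\{\;\begin{aligned}
&\cN^i(\diff t,\diff e)\ \text{ has intensity }\ \Lambda\bigl(1+\alpha^i_t(e)\bigr)\,\diff t\,\nu(\diff e),\\
&X^i_t=\xi^i_t+\frac1\Lambda\int_0^t\!\!\int_E\gamma(e)
 \bigl(\cN^i(\diff s,\diff e)-\Lambda\,\diff s\,\nu(\diff e)\bigr),\\
&J^i(\alpha)=\E^\alpha\Big[\int_0^Tf(X^i_t,\alpha^i_t,\mu^N_t)\,\diff t+g(X^i_T,\mu^N_T)\Big].
\end{aligned}\right.
\end{equation}
The atoms of $\cN^i$ are the tickets filled by dealer $i$, and the mark $e$ records side and
size. Her control is a fill-rate curve $\alpha^i_t\in\Lnu$, her exposure is $X^i$, and
$\xi^i$ is an exogenous private risk. She maximises $J^i$, in which $\mu^N$ is the empirical
law of exposures and curves. The measure $\nu$ need only be $\sigma$-finite. Letting
$\Lambda=\Lambda_N\to\infty$ splits the same business into ever smaller tickets.

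The market is anonymous. Dealer $i$ observes $\xi^i$, her own tickets $\cN^i$, and the
\emph{tape}
\[
\cT:=\cN^1+\dots+\cN^N ,
\]
which lists every trade without saying who made it.

The question comes from the paper of Feng and Garry~\cite{FG}. They prove well-posedness for
monotone McKean--Vlasov FBSDEs with jumps, with a stability constant that does not depend on
the jump activity. Their final example is a mean-field dealer market with anonymous routing,
in which high activity stands for small tickets. It is inspired by the finite market of Cont
and Xiong~\cite{ContXiong}, whose concern is tacit collusion. One would like to know whether
the mean-field description, like its stability estimate, is valid uniformly in the activity.
We pose the finite game with controlled fill rates, as in~\cite{ContXiong}, whereas the
example in~\cite{FG} controls jump sizes. Competition enters through the payoffs.

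A simple computation suggests a generous answer. One dealer moves the tape by about $\Lambda$
tickets, against Poisson noise of size $\sqrt{N\Lambda}$. She should therefore be invisible,
and collusion impossible, while $\Lambda\ll N$. The computation is correct if dealers ignore
their own tickets (Remark~\ref{rem:passive}). But each dealer knows her own noise and can trade
it away. Doing so creates fresh noise, which she trades away in turn, while the market halves
the weight it gives to each successive round. After about $\log N$ rounds of about $\log N$
tickets each, the weighted tape shows a single deviation among $N$ dealers. Our main estimate
says that no scheme, however adaptive, improves on this order.

The closest convergence theorem is that of Lacker~\cite{Lacker}: for a fixed non-degenerate
idiosyncratic noise, all limits of closed-loop $\varepsilon_N$-Nash equilibria are weak
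mean-field equilibria. See~\cite{CDLL} for the approach through the master equation,
\cite{LackerLeFlem} for common noise and~\cite{Djete} for interaction through controls. In
\eqref{eq:market} the ticket noise has variance of order $1/\Lambda_N$ and is not fixed.
Cirant, Jackson and Redaelli~\cite{CJR} allow the viscosity to vanish more slowly than
$N^{-1/2}$, for exact Markov equilibria of displacement monotone games. In the opposite
direction, Cardaliaguet and Rainer~\cite{CR} prove a folk theorem for an ergodic game, by
testing each player's own trajectory. An anonymous tape offers no such test.

For anonymous repeated games, Green~\cite{Green}, Sabourian~\cite{Sabourian}, Levine and
Pesendorfer~\cite{LP} and Pai, Roth and Ullman~\cite{PRU} deduce that players are negligible
from the insensitivity of the public signal to one player's action. Sugaya and
Wolitzky~\cite{SW} quantify the trade-off between group size, discounting and monitoring for
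exact equilibria. In \eqref{eq:market} the sensitivity of the signal depends on the strategies,
and bounding it is the main difficulty. That private strategies can improve monitoring was
observed by Kandori and Obara~\cite{KO}. The use of $\varepsilon$-equilibria for collusion
over a finite horizon goes back to Radner~\cite{Radner}.

Two ingredients of the proofs have relatives in other subjects. Cancelling each round's error
in the next, under geometric weights, is the idea behind feedback coding~\cite{SK} and
noise-shaping quantisation~\cite{CG}. Hiding one participant among the others is the idea
behind privacy amplification by shuffling~\cite{FMT}, and our second-moment computation is the
standard one for sparse mixtures~\cite{Ingster}. The new difficulty is that the dealers who
hide a deviation react to having done so, and must then be hidden themselves.

To our knowledge the scale $(\log N)^2$ has not appeared before in this problem. With relative
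fill rates bounded above and away from zero, and concave, locally Lipschitz payoffs, we prove:
\begin{enumerate}[label=(\roman*)]
\item an influence bound: one dealer changes the law of the tape by at most
$e^{C\sqrt\Lambda}/\sqrt N$, while her influence can tend to one if
$\Lambda\ge C(\log N)^2$ (Theorem~\ref{thm:influence});
\item competition for $1\ll\Lambda\le c(\log N)^2$: the plans obtained as limits of
approximate equilibria are exactly the mean-field equilibria, and under monotonicity and strong
concavity all approximate equilibria converge, with a rate (Theorem~\ref{thm:low});
\item collusion for $\Lambda\gg(\log N)^2$: every enforceable quota plan is a limit
(Theorem~\ref{thm:high}). Convergence then fails in the monotone games of (ii) whenever their
payoffs are Lipschitz and some price war hurts everybody (Corollary~\ref{cor:fail}). Without
private risk, a folk theorem holds if there is a worst curve (Corollary~\ref{cor:folk});
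\item matching bounds $c(\log N)^2$ and $C(\log N)^2$ in an infinite-activity market whose
limit is covered by~\cite{FG} (Examples~\ref{ex:market} and~\ref{ex:cartel}).
\end{enumerate}
The convergence results include exact equilibria. We do not claim that exact equilibria can
collude, and we do not identify a sharp constant.

Section~\ref{sec:model} defines the game and its limit, and Section~\ref{sec:main} contains the
statements. The proofs are in Section~\ref{sec:proof}, the examples in
Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusion}.
Appendix~\ref{app:intensity} collects the facts used about changes of intensity.

\section{The anonymous dealer market}\label{sec:model}

Fix $T>0$, $n\ge1$, a Polish space $E$ with a $\sigma$-finite Borel measure $\nu$, and
$\gamma\in L^2(\nu;\R^n)$. We write $\|\cdot\|$ and $\inner\cdot\cdot$ for the norm and inner
product of $\Lnu$, and $Ba:=\int_E\gamma a\,\diff\nu$. Predictable $\Lnu$-valued processes are
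read through jointly measurable representatives. The private risk is $\xi_t=\xi_0+L_t$, where
$\xi_0$ is square-integrable and $L$ is an independent square-integrable L\'evy process in
$\R^n$, possibly zero.

\begin{assumption}[Fill-rate curves]\label{ass:curves}
The set $A\subset\Lnu$ is compact and convex and has at least two points. There are constants
$0<\lo\le1\le\hi$ with $\lo\le1+a\le\hi$ $\nu$-a.e.\ for every $a\in A$. We put
$R_A:=\max_{a\in A}\|a\|$.
\end{assumption}

\begin{assumption}[Concave payoffs]\label{ass:payoff}
The function $f:\R^n\times A\times\mathcal P_2(\R^n\times A)\to\R$ is concave in $(x,a)$, and
$g:\R^n\times\mathcal P_2(\R^n)\to\R$ is concave in $x$. For some constant $C_f$,
\[
|f(x,a,\mu)-f(x',a',\mu')|\le C_f\bigl((1+|x|+|x'|)|x-x'|+\|a-a'\|+W_2(\mu,\mu')\bigr),
\]
and $g$ satisfies the same bound without the term in $a$.
\end{assumption}

The next assumption, which contains the condition of Lasry and Lions~\cite{LL}, is in force
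only where it is named.

\begin{assumption}[Strong concavity and monotonicity]\label{ass:mono}
For some $c_0>0$ the function $f(x,a,\mu)+c_0\|a\|^2$ is concave in $(x,a)$. For all $\mu,\mu'$,
\[
\int\bigl(f(\cdot,\mu)-f(\cdot,\mu')\bigr)\,\diff(\mu-\mu')\le0,
\]
and the same holds for $g$.
\end{assumption}

From now on $C$ is a constant that may change from line to line. It depends on the data above
but never on $N$, $\Lambda$ or the strategies.

\paragraph{The finite game.}
Let $N\ge3$ and $\Lambda\ge1$. On the canonical space, let $\Prob$ make
$\xi^1,\dots,\xi^N,\cN^1,\dots,\cN^N$ independent, with $\xi^i$ a copy of $\xi$ and $\cN^i$ a
Poisson measure of intensity $\Lambda\,\diff t\,\nu(\diff e)$.

\begin{definition}[Strategies and equilibria]\label{def:game}
A \emph{strategy} of dealer $i$ is an $A$-valued process, predictable for the uncompleted
filtration of $(\xi^i,\cN^i,\cT)$. For a profile $\alpha=(\alpha^1,\dots,\alpha^N)$, let
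$\Prob^\alpha$ be the equivalent measure that multiplies the intensity of each $\cN^i$ by
$1+\alpha^i$ (Lemma~\ref{lem:intensity}). The payoffs are given by \eqref{eq:market}, with
\[
\mu^N_t:=\frac1N\sum_j\delta_{(X^j_t,\alpha^j_t)}\quad(t<T),\qquad
\mu^N_T:=\frac1N\sum_j\delta_{X^j_T}.
\]
The profile is an \emph{$\varepsilon$-Nash equilibrium} if
$J^i(\beta,\alpha^{-i})\le J^i(\alpha)+\varepsilon$ for every $i$ and every strategy $\beta$ of
dealer $i$.
\end{definition}

The density process of $\Prob^\alpha$ remains a martingale if the paths $\xi^1,\dots,\xi^N$ are
revealed at time zero. Hence these paths keep their joint law under $\Prob^\alpha$, and their
increments remain independent of the past. Given the paths, the tickets have the law defined by
the strategies with those paths frozen.

For $\psi\in\Lnu$ and an interval $I$, the \emph{measured flow} of dealer $j$ is
\begin{equation}\label{eq:flow}
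F^j(\psi;I):=\frac1\Lambda\int_I\int_E\psi\,\bigl(\diff\cN^j-\Lambda\,\diff t\,\diff\nu\bigr)
=\int_I\inner\psi{\alpha^j_t}\,\diff t+M^j(\psi;I).
\end{equation}
Under $\Prob^\alpha$, the last term is an increment of a martingale whose predictable bracket
grows at rate at most $\hi\|\psi\|^2/\Lambda$ and whose jumps are at most
$\|\psi\|_\infty/\Lambda$. The sum $\sum_jF^j(\psi;I)$ is a function of the tape.

\paragraph{The limit game.}
For paths $x,a$ and flows of measures $\mu,\mu'$, put
\[
\Gamma(x,a;\mu):=\int_0^T\!f(x_t,a_t,\mu_t)\,\diff t+g(x_T,\mu_T),\qquad
\dd(\mu,\mu'):=\int_0^T\!W_2(\mu_t,\mu'_t)\,\diff t+W_2(\mu_T,\mu'_T).
\]
With $|x|_\infty:=\sup_t|x_t|$, Assumption~\ref{ass:payoff} gives
\begin{multline}\label{eq:lip}
|\Gamma(x,a;\mu)-\Gamma(x',a';\mu')|\\
\le C\Big((1+|x|_\infty+|x'|_\infty)|x-x'|_\infty+\int_0^T\|a_t-a'_t\|\,\diff t+\dd(\mu,\mu')\Big).
\end{multline}
A \emph{control} is an $A$-valued predictable process $\beta$ on any filtered space that
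carries an adapted copy of $\xi$ with increments independent of the past. Its state is
$X^\beta_t:=\xi_t+\int_0^tB\beta_s\,\diff s$, and we write
$\Gamma(\beta;\mu):=\Gamma(X^\beta,\beta;\mu)$. Each $\alpha^i$ is a control under
$\Prob^\alpha$.

A \emph{plan} is a control $a$ that is a predictable functional of $\xi$. Its flow $\mu^a$
consists of the laws of $(X^a_t,a_t)$ for $t<T$ and of $X^a_T$. For a control $\beta$, the
process $\E[\beta_t\mid\xi]$ has a version $\beta^\xi$ that is a plan. Jensen's inequality
gives
\begin{equation}\label{eq:jensen}
\E\,\Gamma(\beta;\mu)\le\E\,\Gamma(\beta^\xi;\mu)\qquad\text{for deterministic }\mu .
\end{equation}
For plans $a,b$ put $J(b;a):=\E\,\Gamma(b;\mu^b{}')$ with $\mu^b{}':=\mu^a$; that is, $J(b;a)$
is the payoff of $b$ against the flow of $a$. A plan $a$ is a \emph{mean-field equilibrium} if
$J(b;a)\le J(a;a)$ for every plan $b$. We write $s_N(a)$ for the expected $\dd$-distance
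between $\mu^a$ and the empirical flow of $N$ independent copies of $(X^a,a)$. It tends to zero
by the law of large numbers in $W_2$ and dominated convergence.

\begin{definition}[Attainable plans]
Given a sequence $(\Lambda_N)$, a plan $a$ is \emph{attainable} if there are
$\varepsilon_N$-Nash equilibria $\alpha^N$ with $\varepsilon_N\to0$ and
\[
\err(\alpha^N,a):=\frac1N\sum_{i=1}^N\E^{\alpha^N}\!\int_0^T\|\alpha^{N,i}_t-a_t(\xi^i)\|^2\,\diff t\longrightarrow0 .
\]
\end{definition}

A cartel may fix some components of the curve and leave the others free. Call an orthogonal
projection $\sP$ of $\Lnu$ a \emph{splitting} if $\sP a+(I-\sP)a'\in A$ for all $a,a'\in A$.
The identity is always a splitting. Let $a\oplus_tw$ denote the control equal to $a$ up to time
$t$ and to $w$ afterwards.

\begin{definition}[Enforceable plans]\label{def:enforce}
A plan $a$ is \emph{enforceable} if there are a splitting $\sP$, a time $\tau\in(0,T]$ and a
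plan $w$ with the following properties, where $\mu^{[t]}$ is the flow of $a\oplus_tw$.
\begin{enumerate}[label=(\alph*)]
\item $\sP a_t$ is deterministic for $t\le\tau$.
\item $\E\,\Gamma(\beta;\mu^{[\theta]})\le J(a;a)$ whenever $\beta$ is a control, $\theta$ is a
stopping time with finitely many values in $[0,\tau]\cup\{T\}$, and $\sP\beta_t=\sP a_t$ for
$t\le\theta\wedge\tau$.
\end{enumerate}
\end{definition}

Thus $\sP a$ is a quota, in force until $\tau$. Condition (b) says that no dealer could gain if
a breach of the quota were seen at once and made the whole market switch to $w$.

\section{Main results}\label{sec:main}

\begin{theorem}[Influence of one dealer]\label{thm:influence}
Let Assumption~\ref{ass:curves} hold.
\begin{enumerate}[label=(\roman*)]
\item There is $C_*$, depending only on $T,\lo,\hi,R_A$, with the following property. For all
$N$ and $\Lambda$, every profile $\alpha$, every $i$ and every strategy $\beta$ of dealer $i$,
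the laws of $(\xi^1,\dots,\xi^N,\cT)$ under $\Prob^\alpha$ and $\Prob^{(\beta,\alpha^{-i})}$
differ in total variation by at most
\begin{equation}\label{eq:delta}
\delta:=\frac{e^{C_*\sqrt\Lambda}}{\sqrt N}.
\end{equation}
\item There is $C^*$, depending only on $T$ and $A$, such that if
$\Lambda_N\ge C^*(\log N)^2$, then this distance tends to one for suitable profiles and
deviations.
\end{enumerate}
\end{theorem}
\noindent Part (i) is proved in Section~\ref{sub:relabel} and part (ii) in
Section~\ref{sub:audit}. Put $c_*:=(4C_*)^{-2}$, so that $\delta\le N^{-1/4}$ when
$\Lambda\le c_*(\log N)^2$.

\begin{theorem}[Competition below the threshold]\label{thm:low}
Let Assumptions~\ref{ass:curves} and~\ref{ass:payoff} hold, with $\Lambda_N\to\infty$ and
$\Lambda_N\le c_*(\log N)^2$ for large $N$.
\begin{enumerate}[label=(\roman*)]
\item A plan is attainable if and only if it is a mean-field equilibrium.
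\item Under Assumption~\ref{ass:mono} there is a unique mean-field equilibrium $a^*$. For large
$N$, every $\varepsilon$-Nash equilibrium $\alpha$ satisfies
\[
\err(\alpha,a^*)\le C\bigl(\varepsilon+\Lambda_N^{-1/2}+N^{-1/4}+s_N(a^*)\bigr).
\]
\end{enumerate}
\end{theorem}
\noindent Section~\ref{sub:low} contains the proof. No symmetry or regularity of the
equilibria is required.

\begin{theorem}[Collusion above the threshold]\label{thm:high}
Let Assumptions~\ref{ass:curves} and~\ref{ass:payoff} hold, with
$\Lambda_N/(\log N)^2\to\infty$. Then every enforceable plan is attainable.
\end{theorem}
\noindent The equilibria are constructed in Section~\ref{sub:high}. The next corollary shows
that monotonicity does not rescue convergence.

\begin{corollary}[Failure of convergence]\label{cor:fail}
Let Assumptions~\ref{ass:curves}--\ref{ass:mono} hold, with $f$ and $g$ uniformly Lipschitz in
$x$. Suppose that some plan $w$ and some $p_0>0$ satisfy
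\begin{equation}\label{eq:war}
\Gamma(x,b;\mu^w)\le\Gamma(x,b;\mu^{a^*})-p_0\qquad\text{for all paths }x,b .
\end{equation}
If $\Lambda_N/(\log N)^2\to\infty$, then some plan other than $a^*$ is attainable.
\end{corollary}
\begin{proof}
Let $0<\tau<\min\{1,T\}$. Since $A$ has two points, there is $b\in A$ such that $a^*$ is not
a.e.\ equal to $b$ on $[0,\tau]$. Let $\mathcal C$ be the set of plans equal to $b$ on
$[0,\tau]$. Lemma~\ref{lem:mfe} below gives $a\in\mathcal C$ that maximises $J(\cdot\,;a)$ over
$\mathcal C$. Clearly $a\ne a^*$. By \eqref{eq:lip} and \eqref{eq:gap},
\[
J(a;a)\ge J(b\oplus_\tau a^*;a)\ge J(a^*;a)-C\tau,\qquad
J(a^*;a^*)\ge J(a;a^*)+c_0\,\E\!\int_0^T\!\|a-a^*\|^2\diff t .
\]
Adding these and using monotonicity gives $\E\int_0^T\|a-a^*\|^2\diff t\le C\tau$. Hence
$\dd(\mu^a,\mu^{a^*})\le C\sqrt\tau$. Also $\dd(\mu^{[t]},\mu^w)\le C\tau$ for $t\le\tau$.

Take $\sP=I$, and let $(\beta,\theta)$ be as in Definition~\ref{def:enforce}(b). On
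$\{\theta\le\tau\}$, condition \eqref{eq:war} and the uniform Lipschitz bound give
\[
\Gamma(\beta;\mu^{[\theta]})\le\Gamma(b\oplus_\tau\beta;\mu^a)-p_0+C\sqrt\tau .
\]
On $\{\theta=T\}$ the left side equals $\Gamma(b\oplus_\tau\beta;\mu^a)$. Choose $\tau$ with
$C\sqrt\tau\le p_0$. Since $(b\oplus_\tau\beta)^\xi\in\mathcal C$, inequality \eqref{eq:jensen}
yields $\E\,\Gamma(\beta;\mu^{[\theta]})\le J(a;a)$. So $a$ is enforceable, and
Theorem~\ref{thm:high} applies.
\end{proof}

Without private risk, plans are deterministic and the attainable ones can be described exactly.

\begin{corollary}[Folk theorem]\label{cor:folk}
Let Assumptions~\ref{ass:curves} and~\ref{ass:payoff} hold, with $\xi$ a deterministic constant
and $\Lambda_N/(\log N)^2\to\infty$. Suppose that $g$ does not depend on the measure, that $f$
depends on it only through the law of the curves, and that some $w\in A$ satisfies
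$f(x,a,\mu)\ge f(x,a,\delta_w)$ for all $(x,a,\mu)$. Let $\underline V(t,x)$ be the supremum of
$\int_t^Tf(x_s,b_s,\delta_w)\,\diff s+g(x_T)$ over deterministic $A$-valued $b$, where
$\dot x_s=Bb_s$ and $x_t=x$. Then a plan $a$ is attainable if and only if
\begin{equation}\label{eq:IR}
\int_t^Tf(X^a_s,a_s,\mu^a_s)\,\diff s+g(X^a_T)\ \ge\ \underline V(t,X^a_t)\qquad\text{for all }t\in[0,T].
\end{equation}
\end{corollary}
\begin{proof}
If \eqref{eq:IR} holds, take $\sP=I$, $\tau=T$ and the constant plan $w$. The inequality of
Definition~\ref{def:enforce}(b) then holds path by path, so $a$ is attainable.

Conversely, let $\alpha^N$ attain $a$. Fix $t$ and a deterministic $b$, and let dealer $i$
deviate to $\alpha^{N,i}\oplus_tb$. This leaves the law of play on $[0,t]$ unchanged, and
afterwards her running payoff is at least $f(\cdot,\cdot,\delta_w)$. Average the Nash
inequalities over $i$ and let $N\to\infty$, using \eqref{eq:lip}, \eqref{eq:fluid} and
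$\err(\alpha^N,a)\to0$. The payoffs on $[0,t]$ cancel, and the supremum over $b$ gives
\eqref{eq:IR}.
\end{proof}

\section{Proof of the threshold}\label{sec:proof}

There are two independent chains. Relabelling the tape (Proposition~\ref{prop:relabel}) gives
Theorem~\ref{thm:influence}(i), then a price-taking inequality, then Theorem~\ref{thm:low}. An
audit that reads one dealer's flow off the tape (Lemma~\ref{lem:audit}) gives
Theorem~\ref{thm:influence}(ii) and Theorem~\ref{thm:high}.

Both chains use the following reduction. Let $\bar\mu^\alpha$ be the empirical flow of the pairs
$(X^{\alpha^j},\alpha^j)$, where $X^{\alpha^j}=\xi^j+\int_0^\cdot B\alpha^j_s\,\diff s$. By
\eqref{eq:flow} and Doob's inequality, $\E^\alpha|X^j-X^{\alpha^j}|_\infty^2\le C/\Lambda$. So
\eqref{eq:lip} and Cauchy--Schwarz give, for every profile,
\begin{equation}\label{eq:fluid}
\bigl|J^i(\alpha)-\E^\alpha\,\Gamma(\alpha^i;\bar\mu^\alpha)\bigr|\le C\Lambda^{-1/2}.
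\end{equation}

\subsection{Relabelling the tape}\label{sub:relabel}

In this subsection the paths $\xi^1,\dots,\xi^N$ are frozen. A strategy is then a predictable
functional $\alpha^j(\cN^j,\cT)$, and a \emph{configuration} is a value of
$(\cN^1,\dots,\cN^N)$.

\begin{proposition}[Relabelling]\label{prop:relabel}
Let Assumption~\ref{ass:curves} hold. There is $C_*=C_*(T,\lo,\hi,R_A)$ such that the following
holds with $\delta$ as in \eqref{eq:delta}. Let $\Phi$ be a measurable function of the
configuration, with oscillation at most $\omega_1$. Suppose that $\Phi$ differs by at most
$\omega_2$ on any two configurations that have the same tape and differ for at most $N\delta^2$
dealers. Then, for all $\alpha$, $i$ and $\beta$,
\[
\bigl|\E^{(\beta,\alpha^{-i})}\Phi-\E^\alpha\Phi\bigr|\le\omega_1\delta+\omega_2 .
\]
\end{proposition}

The idea is to take the market in which $i$ deviates and change the names on some tickets, so
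that she appears to obey. Her excess is assigned to a few randomly chosen \emph{hosts}. A host
can be used only briefly before her record becomes too unlikely. Afterwards she appears to
deviate too, because she reacts to her true tickets and not to those assigned to her, so she
needs hosts of her own. Over $K$ periods this uses $e^{CK}$ hosts, each with a likelihood ratio
of second moment $e^{C\Lambda/K}$. The two costs balance at $K=\sqrt\Lambda$.

\begin{proof}
\emph{Step 1 (the hosts).} Put
\[
K:=\lceil\sqrt\Lambda\,\rceil,\qquad p:=\lceil2\hi/\lo\rceil,\qquad m:=(1+p)^K,\qquad
C_1:=9R_A^2T/\lo .
\]
Since $K\le2\sqrt\Lambda$, we can choose $C_*$ so that, for all $\Lambda\ge1$,
\begin{equation}\label{eq:Cstar}
2m^2e^{C_1\sqrt\Lambda}\le e^{2C_*\sqrt\Lambda}=N\delta^2 .
\end{equation}
There is nothing to prove if $\delta\ge1$, so let $\delta<1$. Then $m\le N\delta^2<N$.

Among the dealers other than $i$, fix $m-1$ disjoint pools of size
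$n_0:=\lfloor(N-1)/(m-1)\rfloor\ge N/(2m)$. Divide $(0,T]$ into $K$ equal intervals
$I_k=(t_{k-1},t_k]$, and allot $p(1+p)^{k-1}$ of the pools to $I_k$. This uses every pool exactly
once. A \emph{selection} $H$ picks one dealer from each pool. Let $H_k$ be the set picked from
the pools of $I_k$, and put
\[
D_0:=\{i\},\qquad D_k:=D_{k-1}\cup H_k .
\]
Then $|H_k|=p\,|D_{k-1}|$ and $|D_K|=m$.

\emph{Step 2 (two labellings of one tape).} Fix $H$. Take independent Poisson measures
$\cM^{jl}$, $1\le j,l\le N$, whose intensity on $I_k$ is $\Lambda\,\diff t\,\nu(\diff e)$ times
\[
1\ \text{ if }j=l\notin D_k,\qquad 1/|D_k|\ \text{ if }j,l\in D_k,\qquad 0\ \text{ otherwise}.
\]
An atom of $\cM^{jl}$ is a ticket filled by $j$ and assigned to $l$. The true and the assigned
configurations are
\[
\cN^j:=\sum_l\cM^{jl},\qquad \widehat\cN^l:=\sum_j\cM^{jl}.
\]
They have the same tape $\cT$, and $\cN^j=\widehat\cN^j$ on $[0,t_k]$ for $j\notin D_k$. Define
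the true rates and the rates prescribed by the assigned records:
\[
\lambda^j:=1+\alpha^j(\cN^j,\cT)\ \ (j\ne i),\qquad
\lambda^i:=1+\beta(\cN^i,\cT),\qquad
\kappa^j:=1+\alpha^j(\widehat\cN^j,\cT)\ \ (\text{all }j).
\]
Then
\begin{equation}\label{eq:anon}
\kappa^j=\lambda^j\ \text{ on }I_k\qquad\text{for }j\notin D_k .
\end{equation}
This is the only use of anonymity. On $I_k$ put
\[
\widehat\lambda^j:=\kappa^j\ \ (j\notin H_k),\qquad
\widehat\lambda^j:=\lambda^j+\frac1{|H_k|}\sum_{l\in D_{k-1}}(\lambda^l-\kappa^l)\ \ (j\in H_k).
\]
The correction term is at most $\hi/p\le\lo/2$ pointwise and at most $2R_A/p\le R_A$ in $\Lnu$.
Therefore
\begin{equation}\label{eq:bounds}
\lo/2\le\widehat\lambda^j\le2\hi,\qquad\|\widehat\lambda^j-1\|\le2R_A .
\end{equation}
By construction, $\lambda^j$ and $\widehat\lambda^j$ have the same average over $j\in D_k$, which
we call $\lambda^{\mathrm{av}}$.

Now change the measure by Lemma~\ref{lem:intensity}(i). On $I_k$, multiply the intensity of
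$\cM^{jj}$ by $\lambda^j$ for $j\notin D_k$, and that of $\cM^{jl}$ by
$\lambda^j\widehat\lambda^l/\lambda^{\mathrm{av}}$ for $j,l\in D_k$. These factors are admissible
by \eqref{eq:bounds}. Call the new measure $\mathbb Q_H$. For $j,l\in D_k$ we have
\[
\frac1{|D_k|}\sum_{l'\in D_k}\frac{\lambda^j\widehat\lambda^{l'}}{\lambda^{\mathrm{av}}}=\lambda^j,
\qquad
\frac1{|D_k|}\sum_{j'\in D_k}\frac{\lambda^{j'}\widehat\lambda^l}{\lambda^{\mathrm{av}}}=\widehat\lambda^l .
\]
Together with \eqref{eq:anon}, this shows that under $\mathbb Q_H$ every $\cN^j$ has rate
$\lambda^j$ and every $\widehat\cN^j$ has rate $\widehat\lambda^j$, relative to
$\Lambda\,\diff t\,\nu(\diff e)$. By Lemma~\ref{lem:intensity}(ii), the true configuration has
law $\Prob^{(\beta,\alpha^{-i})}$. The two configurations differ only for dealers in $D_K$, so
\begin{equation}\label{eq:close}
\bigl|\E^{(\beta,\alpha^{-i})}\Phi-\E^{\mathbb Q_H}\Phi(\widehat\cN)\bigr|\le\omega_2 .
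\end{equation}

\emph{Step 3 (the law of the assigned configuration).} Pass to the filtration of $\widehat\cN$
alone. By Lemma~\ref{lem:intensity}(iii), the rates become predictable functionals
$1+\alpha^{H,j}$ of $\widehat\cN$. They still satisfy \eqref{eq:bounds}, because those bounds
define a closed convex set. The rate $\kappa^j$ is already such a functional, so
\[
\alpha^{H,j}=\alpha^j\ \text{ on }I_k\ \text{ unless }j\in H_k,\qquad
\|\alpha^{H,j}-\alpha^j\|\le3R_A .
\]
By Lemma~\ref{lem:intensity}(i) and (ii), the law of $\widehat\cN$ under $\mathbb Q_H$ is
$Z_H\Prob^\alpha$, where $Z_H$ is the density that changes the rates from $1+\alpha^j$ to
$1+\alpha^{H,j}$. Let $|H\cap H'|$ be the number of pools in which two selections agree. Then
\[
\Lambda\sum_j\int_0^T\!\!\int_E
\frac{|\alpha^{H,j}-\alpha^j|\,|\alpha^{H',j}-\alpha^j|}{1+\alpha^j}\,\diff\nu\,\diff t
\le\Lambda\,\frac TK\,\frac{9R_A^2}{\lo}\,|H\cap H'|\le C_1\sqrt\Lambda\,|H\cap H'| .
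\]
Hence \eqref{eq:second} gives $\E^\alpha[Z_HZ_{H'}]\le\exp(C_1\sqrt\Lambda\,|H\cap H'|)$.

\emph{Step 4 (averaging over the hosts).} Let $\bar Z$ be the average of $Z_H$ over all
selections. For independent uniform $H$ and $H'$, the overlap $|H\cap H'|$ is binomial with
parameters $m-1$ and $1/n_0$. By \eqref{eq:Cstar},
\[
\E^\alpha\bar Z^2\le\Big(1+\frac{e^{C_1\sqrt\Lambda}}{n_0}\Big)^{m-1}
\le\exp\Big(\frac{2m^2e^{C_1\sqrt\Lambda}}N\Big)\le e^{\delta^2}\le1+2\delta^2 .
\]
Since $\E^\alpha\bar Z=1$, it follows that
$|\E^\alpha[(\bar Z-1)\Phi]|\le\frac12\omega_1\E^\alpha|\bar Z-1|\le\omega_1\delta$. Averaging
\eqref{eq:close} over $H$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:influence}(i)]
Given $\xi^1,\dots,\xi^N$, apply the proposition to the indicator of an event that depends only
on the tape. Here $\omega_1=1$ and $\omega_2=0$. Then integrate over the paths $\xi^j$, whose law
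is the same under both measures.
\end{proof}

\begin{remark}[Dealers who ignore their tickets]\label{rem:passive}
Suppose that $N_0\ge p$ dealers other than $i$ use strategies that do not depend on their own
tickets. Run Steps 2 and 3 with a single period and all of these dealers as hosts. For them
$\kappa^j=\lambda^j$, so $\|\alpha^{H,j}-\alpha^j\|\le2R_A/N_0$ and
$\E^\alpha Z_H^2\le e^{C\Lambda/N_0}$. The influence of dealer $i$ on the tape is then at most
$C\sqrt{\Lambda/N_0}$. This is the signal-to-noise bound of the introduction. The fall from $N$
to $(\log N)^2$ is thus due to private feedback.
\end{remark}

\subsection{Convergence below the threshold}\label{sub:low}

\begin{lemma}[Constrained mean-field equilibria]\label{lem:mfe}
Let Assumptions~\ref{ass:curves}--\ref{ass:mono} hold. Every nonempty convex set $\mathcal C$ of
plans that is closed in $L^2(\diff t\otimes\diff\Prob;\Lnu)$ contains a plan $a$ that maximises
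$J(\cdot\,;a)$ over $\mathcal C$. There is a unique mean-field equilibrium $a^*$, and every
control $\beta$ satisfies
\begin{equation}\label{eq:gap}
\E\,\Gamma(\beta;\mu^{a^*})\le J(a^*;a^*)-c_0\,\E\int_0^T\|\beta_t-a^*_t\|^2\,\diff t .
\end{equation}
\end{lemma}
\begin{proof}
We use the existence theorem for monotone equilibrium problems~\cite{BO}. Let $\mathcal C$ be a
nonempty bounded closed convex subset of a Hilbert space. Let $\Psi$ be continuous on
$\mathcal C\times\mathcal C$ and convex in its second argument, with $\Psi(a,a)=0$ and
$\Psi(a,b)+\Psi(b,a)\le0$. Then some $a\in\mathcal C$ satisfies $\Psi(a,b)\ge0$ for all
$b\in\mathcal C$.

The function $\Psi(a,b):=J(a;a)-J(b;a)$ has these properties, by \eqref{eq:lip}, concavity and
monotonicity. This proves the first claim and the existence of $a^*$. By \eqref{eq:jensen} and
strong concavity, for $0<s<1$,
\[
J(a^*;a^*)\ge(1-s)J(a^*;a^*)+s\,\E\,\Gamma(\beta;\mu^{a^*})
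+c_0s(1-s)\,\E\int_0^T\|\beta-a^*\|^2\diff t .
\]
Rearranging, dividing by $s$ and letting $s\to0$ gives \eqref{eq:gap}. For two equilibria, add
the two instances of \eqref{eq:gap} and use monotonicity to see that they coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Step 1 (price taking).} Let $\alpha$ be an $\varepsilon$-Nash equilibrium, let $b$ be a
plan, and put $b^i:=b(\xi^i)$. Freeze the paths $\xi^j$ and consider
$\Phi:=\Gamma(b^i;\bar\mu^\alpha)$ as a function of the configuration.

Since $A$ is bounded, changing the controls of $k$ dealers moves $\bar\mu^\alpha$ by at most
$C\sqrt{k/N}$ in the distance $\dd$. In two configurations with the same tape, a dealer with the
same tickets uses the same control. So Proposition~\ref{prop:relabel} applies with $\omega_1=C$
and $\omega_2=C\delta$. Replacing $\alpha^i$ by $b^i$ in the empirical flow costs a further
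$C/\sqrt N\le C\delta$. With \eqref{eq:fluid} we obtain
\[
\bigl|J^i(b^i,\alpha^{-i})-\E^\alpha\,\Gamma(b^i;\bar\mu^\alpha)\bigr|\le C(\Lambda^{-1/2}+\delta).
\]
The Nash inequality therefore gives
\begin{equation}\label{eq:price}
\E^\alpha\bigl[\Gamma(\alpha^i;\bar\mu^\alpha)-\Gamma(b^i;\bar\mu^\alpha)\bigr]
\ge-\varepsilon-C(\Lambda^{-1/2}+\delta).
\end{equation}

\emph{Step 2 (part (i)).} Let $\alpha^N$ attain $a$. Then
\[
\E\,\dd(\bar\mu^{\alpha^N},\mu^a)\le C\,\err(\alpha^N,a)^{1/2}+s_N(a)\longrightarrow0 .
\]
Averaging \eqref{eq:price} over $i$ and using \eqref{eq:lip} gives $J(a;a)\ge J(b;a)$.

Conversely, let $a$ be a mean-field equilibrium and let every dealer $j$ use $a(\xi^j)$. If $i$
uses $\beta$ instead, her payoff is $\E\,\Gamma(\beta;\mu^a)+o(1)$, uniformly in $\beta$. By
\eqref{eq:jensen} she gains at most $o(1)$.

\emph{Step 3 (part (ii)).} Put $a^{*i}:=a^*(\xi^i)$, and let $\bar\mu^*$ be the empirical flow of
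these controls and their states. Monotonicity, applied to $\bar\mu^\alpha$ and $\bar\mu^*$, gives
\[
\frac1N\sum_i\bigl[\Gamma(\alpha^i;\bar\mu^\alpha)-\Gamma(a^{*i};\bar\mu^\alpha)\bigr]
\le\frac1N\sum_i\bigl[\Gamma(\alpha^i;\bar\mu^*)-\Gamma(a^{*i};\bar\mu^*)\bigr].
\]
Take expectations. The left side is bounded below by \eqref{eq:price}. On the right, replace
$\bar\mu^*$ by $\mu^{a^*}$ and use \eqref{eq:gap}. The result is at most
$Cs_N(a^*)-c_0\,\err(\alpha,a^*)$. Since $\delta\le N^{-1/4}$, the claim follows.
\end{proof}

\subsection{Auditing through the tape}\label{sub:audit}

Fix distinct $a^+,a^-\in A$ and put
\[
a^\circ:=\tfrac12(a^++a^-),\qquad\chi:=\tfrac12(a^+-a^-),\qquad\psi_0:=\chi/\|\chi\|^2 .
\]
The set $\mathcal V:=(A-A)\cup\{\psi_0\}$ is bounded in $\Lnu$ and in $L^\infty(\nu)$.
Bernstein's inequality~\cite[Lemma~2.1]{vdG} states that a martingale starting at zero, with
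jumps at most $b$ in modulus and predictable bracket at most $v$, reaches $z$ with probability
at most $\exp(-z^2/(2v+2bz))$. So there is $c_B\in(0,1]$ such that, under every profile,
\begin{equation}\label{eq:bernstein}
\Prob^\alpha\bigl(|M^j(\psi;I)|>z\bigr)\le2e^{-c_B\Lambda z^2/t}
\qquad(\psi\in\mathcal V,\ |I|\le t,\ 0<z\le t).
\end{equation}
Set
\[
c_1:=\frac{8\max\{1,T\}}{c_B},\qquad h:=\frac{c_1\log N}\Lambda,\qquad R:=\lceil\log_2N\rceil,
\]
and assume $h\le1$. For $0\le r<R$ define lengths and weights
\[
h_r:=\max\{h,2^{-r}\sqrt h\,\},\qquad\phi_r:=2^{-r}\sqrt h/h_r\le1 .
\]
The total length satisfies
\begin{equation}\label{eq:length}
\ell:=\sum_{r<R}h_r\le2\sqrt h+Rh .
\end{equation}

An \emph{audit} is specified by an interval $I$, a test function $\psi\in\mathcal V$, a quota
$q\in\R$, and consecutive intervals $U_0,\dots,U_{R-1}$ in $[0,T]$, of lengths $h_r$, that come
after $I$. All of these are deterministic. Dealer $j$ computes, from her own tickets, the
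balances and corrections
\begin{gather*}
S^j_0:=F^j(\psi;I)-q,\qquad
S^j_{r+1}:=S^j_r+\phi_r\bigl(F^j(\psi_0;U_r)-h_r\inner{\psi_0}{a^\circ}\bigr),\\
v^j_r:=\max\Big\{-1,\min\Big\{1,-\frac{S^j_r}{\phi_rh_r}\Big\}\Big\}.
\end{gather*}
We say that she \emph{complies} if $\int_I\inner\psi{\alpha^j_t}\,\diff t=q$ and
$\inner{\psi_0}{\alpha^j_t-a^\circ}=v^j_r$ on each $U_r$. The second condition is met by the curve
$a^\circ+v^j_r\chi\in A$. The balances are the same affine function of the measured flows for all
dealers. Hence
\[
\Sigma:=\sum_jS^j_R
\]
is a function of the tape. The audit raises an \emph{alarm} if $|\Sigma|>h^{1/4}$.

\begin{lemma}[Audit]\label{lem:audit}
For every profile and every $i$ there is an event of probability at least
$1-2(R+1)/N-C\sqrt h$ on which the following hold.
\begin{enumerate}[label=(\alph*)]
\item If all dealers comply, there is no alarm.
\item If all dealers other than $i$ comply and there is no alarm, then
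$\bigl|\int_I\inner\psi{\alpha^i_t}\,\diff t-q\bigr|\le3h^{1/4}$.
\end{enumerate}
Moreover, a dealer $j$ who complies almost surely has
\begin{equation}\label{eq:effort}
\E^\alpha\sum_{r<R}h_r|v^j_r|^2\le\sqrt h+\frac C{\log N}.
\end{equation}
\end{lemma}
\begin{proof}
Let $G$ be the event that $|M^j(\psi;I)|\le\sqrt h$ and $|M^j(\psi_0;U_r)|\le h_r/2$ for all $j$
and $r$. Apply \eqref{eq:bernstein} with $t=\max\{1,T\}$ to the first condition and with $t=h_r$
to the others. Each fails with probability at most $2N^{-2}$, so
$\Prob^\alpha(G^c)\le2(R+1)/N$.

On $G$, a complying dealer has
\begin{equation}\label{eq:halve}
|S^j_r|\le2^{-r}\sqrt h\qquad(0\le r\le R).
\end{equation}
Indeed, $S^j_0=M^j(\psi;I)$. If \eqref{eq:halve} holds at $r<R$, then $|S^j_r|\le\phi_rh_r$, so
$v^j_r$ is not truncated and
\begin{equation}\label{eq:cancel}
S^j_{r+1}=S^j_r+\phi_rh_rv^j_r+\phi_rM^j(\psi_0;U_r)=\phi_rM^j(\psi_0;U_r).
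\end{equation}
This is at most $\phi_rh_r/2=2^{-r-1}\sqrt h$ in modulus, which completes the induction. Since
$2^R\ge N$, the complying dealers together contribute at most $\sqrt h\le h^{1/4}$ to $|\Sigma|$.
This proves (a).

Whatever dealer $i$ does,
\[
S^i_R-\Big(\int_I\inner\psi{\alpha^i_t}\diff t-q\Big)
=M^i(\psi;I)+\sum_r\phi_r\Big(\int_{U_r}\inner{\psi_0}{\alpha^i_t-a^\circ}\diff t+M^i(\psi_0;U_r)\Big).
\]
The time integrals on the right contribute at most $C\sum_r\phi_rh_r\le C\sqrt h$. The martingale
terms have second moment at most $C/\Lambda\le Ch$. So the right side exceeds $h^{1/4}$ in modulus
with probability at most $C\sqrt h$. Removing that event from $G$ gives (b).

Finally, \eqref{eq:cancel} shows that $|v^j_{r+1}|=2|M^j(\psi_0;U_r)|/h_r$ on $G$. Hence
$\E^\alpha|v^j_{r+1}|^2\le C/(\Lambda h)+\Prob^\alpha(G^c)\le C/\log N$. Since $h_0=\sqrt h$ and
$\ell\le T$, this gives \eqref{eq:effort}.
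\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:influence}(ii)]
Put $C^*:=16c_1/T$. If $\Lambda_N\ge C^*(\log N)^2$, then $h\to0$, and \eqref{eq:length} gives
$\ell\le T/4$ for large $N$. Let all dealers use $a^\circ$ on $I=(0,T/2]$ and then comply with an
audit that has $\psi=\psi_0$ and $q=\frac T2\inner{\psi_0}{a^\circ}$. By
Lemma~\ref{lem:audit}(a), the probability of an alarm tends to zero. If dealer $i$ uses $a^+$
throughout, she misses the quota by $T/2$. By Lemma~\ref{lem:audit}(b), the probability of an
alarm then tends to one.
\end{proof}

\subsection{Proof of Theorem~\texorpdfstring{\ref{thm:high}}{3.3}}\label{sub:high}

\begin{proof}
Let $a$ be enforceable, with data $\sP,\tau,w$. By \eqref{eq:length}, $h\to0$ and $\ell\to0$. Fix
an integer $K$ and put $\Delta:=\tau/K$, $t_k:=k\Delta$ and $I_k:=(t_{k-1},t_k]$. We write $o(1)$
for a term that vanishes as $N\to\infty$ with $K$ fixed. We write $o_K(1)$ for a term, independent
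of $N$, that vanishes as $K\to\infty$. Both are uniform in the deviation.

\emph{Step 1 (the profile).} Since $\sP$ is a splitting, the compact set $\sP A-\sP A$ lies in
$A-A$. Choose a finite net $\psi_1,\dots,\psi_d$ of it, fine enough that
\begin{equation}\label{eq:net}
\|v\|^2\le\max_{l\ge1}|\inner{\psi_l}v|+\Delta^2\qquad(v\in\sP A-\sP A).
\end{equation}
For large $N$, divide each $I_k$ into a trading period $I'_k$ followed by $d$ periods of length
$\ell$. The $l$-th of these is used for an audit of $I'_k$ with test function $\psi_l$ and quota
$\int_{I'_k}\inner{\psi_l}{a_t}\,\diff t$. The quota is deterministic because $\psi_l=\sP\psi_l$.

Let $\theta$ be the first $t_k$ such that an audit in $I_k$ raises an alarm, and $\theta:=T$ if
there is none. Up to $\theta$, dealer $j$ uses $a^\circ+v^j_r\chi$ during the audit rounds and
$a(\xi^j)$ at all other times. After $\theta$ she uses $w(\xi^j)$. This rule depends only on
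$(\xi^j,\cN^j,\cT)$, so it defines a profile $\alpha$.

\emph{Step 2 (the flow).} Let dealer $i$ use any strategy $\beta$, possibly $\alpha^i$, and let
$\E$ refer to $\Prob^{(\beta,\alpha^{-i})}$. Outside a set of times of length $Kd\ell=o(1)$, every
other dealer uses $(a\oplus_\theta w)(\xi^j)$. Since $\theta$ takes at most $K+1$ values,
\[
\E\,\dd\bigl(\bar\mu^{(\beta,\alpha^{-i})},\mu^{[\theta]}\bigr)
\le o(1)+\sum_{t\in\{t_1,\dots,t_K,T\}}s_N(a\oplus_tw)=o(1).
\]
By \eqref{eq:fluid},
\begin{equation}\label{eq:devpay}
J^i(\beta,\alpha^{-i})=\E\,\Gamma(\beta;\mu^{[\theta]})+o(1).
\end{equation}
If $\beta=\alpha^i$, Lemma~\ref{lem:audit}(a) shows that $\theta=T$ with probability $1-o(1)$.
Hence
\begin{equation}\label{eq:onpath}
J^i(\alpha)=J(a;a)+o(1),\qquad\err(\alpha,a)=o(1).
\end{equation}

\emph{Step 3 (what passes the audits).} Let $\bar\beta_k$ be the average of $\beta$ over $I_k$, and
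let $\sP\bar a_k$ be that of $\sP a$. The other dealers comply in every audit held up to $\theta$.
By Lemma~\ref{lem:audit}(b), there is an event $G'$ of probability $1-o(1)$ on which, for all $l$
and all $k$ with $t_k<\theta$,
\[
\Delta\,|\inner{\psi_l}{\sP\bar\beta_k-\sP\bar a_k}|\le3h^{1/4}+Cd\ell .
\]
For large $N$ the right side is at most $\Delta^3$. Then \eqref{eq:net} gives
\begin{equation}\label{eq:passed}
\|\sP\bar\beta_k-\sP\bar a_k\|\le2\Delta\qquad\text{on }G'\cap\{t_k<\theta\}.
\end{equation}

\emph{Step 4 (a control that keeps the quota).} Put $\sigma:=\theta\wedge\tau$, which is a grid
point, and $\bar\beta_0:=a^\circ$. For $t\in I_k$ with $t\le\sigma$, define
\[
\widetilde\beta_t:=\bar\beta_{k-1},\qquad\beta'_t:=\sP a_t+(I-\sP)\bar\beta_{k-1},
\]
and let both equal $\beta_t$ for $t>\sigma$. Both are controls, and $(\beta',\theta)$ is allowed in
Definition~\ref{def:enforce}(b).

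We first compare $\beta$ with $\widetilde\beta$. On $[0,\sigma)$ the flow $\mu^{[\theta]}$ equals
$\mu^a$. The function
\[
\varphi_t(b):=f(X^\beta_t,b,\mu^a_t)-f(X^\beta_t,a^\circ,\mu^a_t)
\]
is concave on $A$ and bounded by $C$. Jensen's inequality gives
\[
\int_{I_k}\varphi_t(\beta_t)\,\diff t\le\int_{I_{k+1}}\varphi_s(\bar\beta_k)\,\diff s
+\frac1\Delta\int_{I_k}\int_{I_{k+1}}\sup_A|\varphi_s-\varphi_t|\,\diff s\,\diff t .
\]
Here $\E\sup_A|\varphi_s-\varphi_t|\le C\bigl(|s-t|^{1/2}+W_2(\mu^a_s,\mu^a_t)\bigr)$. The last
terms therefore sum to $o_K(1)$ in expectation, by continuity of translations for the
$L^2$-valued function $t\mapsto(X^a_t,a_t)$ in $L^1(0,T)$. Sum over the $k$ with
$t_{k+1}\le\sigma$. The unmatched first and last intervals contribute at most $C\Delta$, so
\begin{equation}\label{eq:average}
\E\,\Gamma(X^\beta,\beta;\mu^{[\theta]})\le\E\,\Gamma(X^\beta,\widetilde\beta;\mu^{[\theta]})+o_K(1).
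\end{equation}

Next we compare $\widetilde\beta$ with $\beta'$. If $I_k\subset[0,\sigma]$, then $t_{k-1}<\theta$.
So on $G'$, by \eqref{eq:passed},
\[
\int_0^T\|\beta'_t-\widetilde\beta_t\|\,\diff t
\le C\Delta+\sum_{k=2}^K\int_{I_k}\|\sP a_t-\sP\bar a_{k-1}\|\,\diff t=o_K(1).
\]
Also $|X^{\widetilde\beta}-X^\beta|_\infty\le C\Delta$, whence
$|X^{\beta'}-X^\beta|_\infty\le o_K(1)$ on $G'$. Off $G'$ all these differences are bounded by $C$.
By \eqref{eq:average}, \eqref{eq:lip}, Cauchy--Schwarz and enforceability,
\[
\E\,\Gamma(\beta;\mu^{[\theta]})\le\E\,\Gamma(\beta';\mu^{[\theta]})+o_K(1)+o(1)
\le J(a;a)+o_K(1)+o(1).
\]

\emph{Step 5 (conclusion).} By \eqref{eq:devpay} and \eqref{eq:onpath}, the profile $\alpha$ is an
$(o_K(1)+o(1))$-Nash equilibrium with $\err(\alpha,a)=o(1)$. Letting $K=K_N$ tend to infinity
slowly enough shows that $a$ is attainable.
\end{proof}

\section{Examples}\label{sec:examples}

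Example~\ref{ex:market} is a market whose mean-field limit is well posed by~\cite{FG}.
Example~\ref{ex:cartel} shows that its threshold is $(\log N)^2$ up to constant factors.

\begin{example}[A market with a well-posed limit]\label{ex:market}
Take the marks of~\cite[Example~5.5]{FG}. Thus $E=\{-1,1\}\times(0,1]$, with side $\varsigma$ and
size $y$, and on each side $\nu$ has density $\frac{2-\varrho}2\,y^{-1-\varrho}$, where
$0<\varrho<2$. Then $\nu(E)=\infty$, and the curves $e_1(\varsigma,y):=y$ and
$e_2(\varsigma,y):=\varsigma y$ are orthonormal. Let $n=1$, $\gamma=e_2$ and
\[
A:=\{ue_1+ze_2:\ |u|\le\tfrac14,\ |z|\le\tfrac14\}.
\]
The coordinate $u$ sets the dealer's volume, and the skew $z=Ba$ steers her exposure. Let $L$ be a
Brownian motion plus a compensated square-integrable jump process of any activity. For an
interaction strength $\eta>0$, and with $m_u,m_z$ the population means of $u,z$, put
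\begin{gather*}
f:=\pi(u,m_u)-\tfrac12z^2-\eta\,z\,m_z-\tfrac12x^2,\qquad g:=-\tfrac12x^2,\\
\pi(u,m):=-\tfrac12u^2-\eta(1+u)m .
\end{gather*}
Up to a constant, $\pi$ is the volume $1+u$ times the spread $\frac12-\frac12u-\eta m$.
Assumptions~\ref{ass:curves}--\ref{ass:mono} hold, with $c_0=\frac12$. The monotonicity integral
equals $-\eta(m_u-m_u')^2-\eta(m_z-m_z')^2$.

The volume and skew problems separate, and the equilibrium volume is $u^*=0$. Let $\Pi$ be the
projection onto $[-\frac14,\frac14]$. For a law $\rho$ on $\R$, let $\mathfrak m(\rho)$ solve
$m=\int\Pi(-v-\eta m)\,\rho(\diff v)$. The difference of the two sides increases in $m$ with slope
at least one, so $\mathfrak m$ is well defined and $1$-Lipschitz for $W_2$. The Pontryagin system
for the skew is the McKean--Vlasov FBSDE with jumps
\[
\left\{\;\begin{aligned}
X_t&=\xi_0+\int_0^tz^*_s\,\diff s+L_t,\qquad
z^*_t=\Pi\bigl(-Y_t-\eta\,\mathfrak m(\Law(Y_t))\bigr),\\
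Y_t&=\E\Big[X_T+\int_t^TX_s\,\diff s\ \Big|\ \mathcal F_t\Big].
\end{aligned}\right.
\]
For two inputs, the projection inequality gives
$|\delta z|^2\le\delta z\,(-\delta Y-\eta\,\E\,\delta z)$. Hence $\E[\delta z\,\delta Y]\le0$. The
monotonicity assumption of~\cite{FG} therefore holds, in the notation of that paper, with $G=1$,
$\alpha=\beta_2=1$ and $\beta_1=0$. By~\cite[Theorem~3.5]{FG} the system is well posed for every
$\eta$ and $T$. By concavity $z^*$ is optimal against its own mean, so $a^*=z^*e_2$.

Theorem~\ref{thm:low} shows that all $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$
converge to $a^*$ if $\Lambda_N\to\infty$ and $\Lambda_N\le c_*(\log N)^2$.
\end{example}

\begin{example}[Cartels in the same market]\label{ex:cartel}
The common volume that maximises $\pi(u,u)$ is
\[
\bar u:=-\min\Big\{\frac14,\frac\eta{1+2\eta}\Big\},\qquad\text{and}\qquad
\pi(\bar u,\bar u)>0=\max_u\pi(u,0).
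\]

\emph{(i) The cartel volume throughout.} The plan $\bar ue_1+z^*e_2$ is enforceable. Take for
$\sP$ the projection onto $e_1$, together with $\tau=T$ and $w=a^*$. A dealer who keeps the quota
until $\theta$ earns at most $\theta\,\pi(\bar u,\bar u)$ from volume, and $z^*$ remains the best
skew. So this plan is attainable when $\Lambda_N/(\log N)^2\to\infty$. The only threat needed is a
return to competition.

\emph{(ii) Failure at a constant multiple of $(\log N)^2$.} In Section~\ref{sub:audit} take
$a^\pm=\pm e_1/4$, so that $a^\circ=0$ and $\psi_0=4e_1$. Let $\Lambda_N\ge C^*(\log N)^2$, so that
$\ell\le T/4$ for large $N$. Every dealer $j$ uses the skew $z^*(\xi^j)$ at all times. Her volume is
chosen as follows.
\begin{itemize}
\item On $I=(0,T/4]$ it is $\bar u$.
\item On $(T/4,T/2]$ she complies with one audit of $I$, with test function $\psi_0$ and quota
$T\bar u$. She uses $v^j_r/4$ in round $r$, and $0$ once the rounds are over.
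\item On $(T/2,T]$ it is $\frac14$ if there was an alarm, and $0$ otherwise.
\end{itemize}
Let one dealer deviate arbitrarily. By \eqref{eq:effort}, up to an error that vanishes in
$L^1(\diff t\otimes\diff\Prob)$, the mean volume is $\bar u$ on the first quarter and $0$ on the
second. On the second half it is $\frac14$ or $0$, according to the alarm.

She gains at most $o(1)$ from her skew. If there is no alarm, Lemma~\ref{lem:audit}(b) shows that
her average volume on $I$ is $\bar u+o(1)$, outside an event of vanishing probability. By concavity
her volume payoff is then at most $\frac T4\pi(\bar u,\bar u)+o(1)$. If there is an alarm, it is at
most
\[
\frac T4\cdot\frac{5\eta}{16}-\frac T2\cdot\frac{3\eta}{16}+o(1)=-\frac{\eta T}{64}+o(1).
\]
By obeying she earns $\frac T4\pi(\bar u,\bar u)+o(1)$ from volume, by Lemma~\ref{lem:audit}(a) and
\eqref{eq:effort}.

The profiles are therefore $o(1)$-Nash equilibria. They converge to the plan
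$\bar u\mathbf 1_{[0,T/4]}e_1+z^*e_2$, which pays strictly more than $a^*$. In this market, as
$\Lambda_N\to\infty$, convergence of all approximate equilibria holds for
$\Lambda_N\le c_*(\log N)^2$ and fails for $\Lambda_N\ge C^*(\log N)^2$. Neither constant depends on
the interaction strength.
\end{example}

\section{Conclusion}\label{sec:conclusion}

A mean-field system can be well posed, with constants that do not see the jump activity, and still
fail to describe the approximate equilibria of a large market with small tickets. For an anonymous
market with bounded relative fill rates, the change occurs at activity of order $(\log N)^2$ per
dealer. Below that order, any deviation can be attributed to a cascade of other dealers. Above it,
the dealers can remove their own noise from a statistic of the tape and so enforce quotas.

Several questions remain. The constants $c_*$ and $C^*$ are far apart, and the limits between them
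are unknown. Compliance with an audit has a vanishing but positive cost, so exact equilibria may
have a higher threshold. In the presence of private risk we have only a sufficient condition for
attainability above the threshold. Finally, we have not treated fill rates that depend directly on
rivals' quotes, as they do in~\cite{ContXiong}.

\appendix
\section{Changes of intensity}\label{app:intensity}

A finite family of point measures with no common jump times is treated as one point measure, by
adding the index to the mark. Let $\mathfrak n(\diff t,\diff e)=\diff t\,\mathfrak n_t(\diff e)$ be a
deterministic $\sigma$-finite measure. Call a predictable function $\lambda$ \emph{admissible} if it
lies between two positive constants and $\int|\lambda-1|^2\,\diff\mathfrak n$ is bounded by a
constant. Products, quotients and averages of admissible functions are admissible. The following
facts are standard.

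\begin{lemma}[Changes of intensity]\label{lem:intensity}
Let the integer-valued random measure $\cM$ have compensator $\lambda\mathfrak n$ under a
probability $\mathbb Q$, and let $\lambda,\lambda',\lambda''$ be admissible. Let $Z'$ be the
stochastic exponential of $M':=\int(\lambda'/\lambda-1)\,\diff(\cM-\lambda\mathfrak n)$, and define
$M''$ and $Z''$ in the same way.
\begin{enumerate}[label=(\roman*)]
\item $Z'$ is a positive square-integrable martingale, and $\cM$ has compensator
$\lambda'\mathfrak n$ under $Z'_T\mathbb Q$. If
$\int|\lambda'-\lambda|\,|\lambda''-\lambda|\,\lambda^{-1}\,\diff\mathfrak n\le b$ for a constant
$b$, then
\begin{equation}\label{eq:second}
\E^{\mathbb Q}[Z'_TZ''_T]\le e^b .
\end{equation}
\item If $\lambda$ is a given predictable functional of $\cM$, then it determines the law of $\cM$.
\item In a smaller filtration to which $\cM$ is adapted, the compensator is
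$\widetilde\lambda\mathfrak n$. Here $\widetilde\lambda$ is the conditional expectation of $\lambda$,
under $\diff t\otimes\diff\mathbb Q$, given the smaller predictable $\sigma$-field.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The jumps of $M'$ and $M''$ exceed $-1$. The bracket $\langle M',M''\rangle$ is continuous and at
most $b$. Writing $\mathcal E$ for the stochastic exponential, Yor's product formula gives
\[
Z'Z''=\mathcal E\bigl(M'+M''+[M',M'']-\langle M',M''\rangle\bigr)\,e^{\langle M',M''\rangle}.
\]
The first factor is a positive local martingale. Hence $\E^{\mathbb Q}[Z'_\sigma Z''_\sigma]\le e^b$
for every stopping time $\sigma\le T$, which proves \eqref{eq:second}. Taking $\lambda''=\lambda'$
shows that $Z'$ is a square-integrable martingale. The new compensator is given by Girsanov's theorem
for random measures~\cite[Theorem~III.3.17]{JS}.

(ii) Take $\lambda'=1$. Under $\mathbb Q':=Z'_T\mathbb Q$ the compensator is deterministic, so $\cM$
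is Poisson with intensity $\mathfrak n$ by~\cite[Theorem~II.4.8]{JS}. The reverse density is
\[
\frac{\diff\mathbb Q}{\diff\mathbb Q'}=\mathcal E\Big(\int(\lambda-1)\,\diff(\cM-\mathfrak n)\Big)_T,
\]
which is a fixed functional of $\cM$.

(iii) Let $W\ge0$ be predictable for the smaller filtration. Then
\[
\E^{\mathbb Q}\!\int W\,\diff\cM=\E^{\mathbb Q}\!\int W\lambda\,\diff\mathfrak n
=\E^{\mathbb Q}\!\int W\widetilde\lambda\,\diff\mathfrak n ,
\]
and this identity characterises the compensator.
\end{proof}

\end{document}
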